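# The Price of Relaxing Forward Determinism for Acyclic Dependencies under Tuple-Deletion Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marconi and Rosati proved that entailment in the intersection of all tuple-deletion repairs is first-order rewritable for acyclic dependencies, provided that every instantiated head has at most one image in the database. We determine what happens when $b$ images are allowed. For acyclic dependencies of size $s$ and a fixed query, rewritings of size polynomial in $s$ exist when $b=1$. For every fixed $b\ge2$, rewritings still exist, although weak consistency becomes NP-complete. Their worst-case size, however, is $b^{2^{\Theta(s)}}$. The lower bound needs no complexity assumption and holds even with recursion and counting, as long as the rewriting uses no built-in relations such as an order on the constants. If $b$ is any unbounded non-decreasing function of the database size, three acyclic dependencies put the problem outside $\mathrm{AC}^0$.

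## 1 Introduction

*Consistent query answering* [1] evaluates a query over the repairs of a database that violates its constraints. Under *tuple-deletion semantics*, the repairs are the maximal consistent subsets of the database. A query is *AllRep-entailed* if it holds in each repair, and *IntRep-entailed* if it holds in their intersection.

Marconi and Rosati [9] studied these problems for disjunctive embedded dependencies with inequalities. They introduced *forward determinism* (FDET): each instantiation of the body of a dependency leaves at most one image of its head in the database. For acyclic dependencies, this condition lowers the data complexity of IntRep-entailment from coNP-complete to $\mathrm{AC}^0$. Their first-order (FO) rewriting is built from a test for *weak consistency*, which asks whether a set of facts extends to a consistent subset of the database. They propose such rewritings as a basis for practical algorithms.

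FDET is fragile. A foreign key loses it as soon as two tuples share a referenced key value. It is therefore natural to allow $b$ images, a condition we call *$b$-FDET*. Keys and foreign keys, for instance, are $b$-FDET for any union of $b$ sources that individually satisfy the keys.

We ask how far the results of [9] extend in this direction, and at what cost. For IntRep-entailment under acyclic dependencies of size $s$, the answers are as follows.

- **One image.** There is a rewriting of polynomial size, whereas that of [9] is at least exponential. Our construction also covers all acyclic linear dependencies (Theorem 5(a)).
- **Any fixed $b\ge2$.** A rewriting still exists, of size $b^{2^{O(s)}}$ (Theorem 5(c)), even though weak consistency is NP-complete.
- **This size is necessary.** There are $2h+8$ dependencies of constant length for which every rewriting without built-in relations needs $b^{2^h}$ variables (Theorem 1). With two images, twenty dependencies force $2^{64}$ variables.
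- **Unbounded $b$.** Membership in $\mathrm{AC}^0$ fails, however slowly $b$ grows (Theorem 2).
- **No existential variables.** Even with disjunctive heads, there is a rewriting that is correct on all databases. Its worst-case size is singly exponential (Theorems 3 and 5(b)).

Table 1 shows that this is the only gain of FDET in [9] that survives a second image.

| Dependencies | Images | Weak consistency | Repair checking | Instance checking, IntRep | AllRep |
|---|---|---|---|---|---|
| Acyclic | 1 | in $\mathrm{AC}^0$ | in $\mathrm{AC}^0$ | in $\mathrm{AC}^0$ | coNP |
| Acyclic | fixed $b\ge2$ | NP | in $\mathrm{AC}^0$ | **in $\mathbf{AC}^0$** | coNP |
| Acyclic | any | NP | in $\mathrm{AC}^0$ | coNP | coNP |
| Linear | 1 | NL | NL | NL | NL |
| Linear | fixed $b\ge2$, or any | PTIME | PTIME | PTIME | PTIME |
| All | 1 | PTIME | PTIME | coNP | coNP |
| All | fixed $b\ge2$, or any | NP | coNP | $\Pi^p_2$ | $\Pi^p_2$ |

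*Table 1: Data complexity. Entries other than $\mathrm{AC}^0$ denote completeness. The results for one image and for any number of images are those reported in [9].*

Section 2 discusses earlier work, and Sections 3 and 4 give the definitions. Section 5 proves the lower bounds. Sections 6 and 7 construct the rewritings, and Section 8 concludes.

## 2 Related work

The data complexity of tuple-deletion repairs was studied by Chomicki and Marcinkowski [6] and by ten Cate, Fontaine and Kolaitis [14]. The closest results to ours are those of [9] and of its sequel [10]. The sequel treats combinations of acyclic, linear, guarded, sticky and non-disjunctive full dependencies.

The idea of certifying the absence of a fact from a repair by a violated constraint comes from [6]. Staworko and Chomicki [13] apply it recursively to acyclic non-disjunctive full dependencies, under symmetric-difference repairs. Lemma 5 adapts it to heads with several images.

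The size of rewritings has mostly been studied for ontologies under the open-world assumption. Kikot et al. [8] prove exponential lower bounds for positive existential and nonrecursive Datalog rewritings without additional constants. Their superpolynomial bound for FO rewritings assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Our main lower bound is doubly exponential and unconditional, and it allows constants.

We use several known tools. Repeated squaring by acyclic rules is a standard device (see, e.g., [4]). The indistinguishable databases of Theorem 1 follow the parity construction of Cai, Fürer and Immerman [3]. Our circuit lower bounds rest on Rossman's theorem [12]. Sharing a subformula through a universal quantifier, as in Lemma 4, is classical (see [2]).

## 3 Preliminaries

### 3.1 Databases, dependencies and queries

A *database* is a finite set of facts. No database contains the nullary fact $\bot$. A *dependency* is a sentence
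$$\forall \bar x\,(\mathit{body}\rightarrow q_1\vee\dots\vee q_r).$$
The body is a conjunction of inequalities and at least one predicate atom, and every variable of $\bar x$ occurs in one of these atoms. Each $q_j$ is an existentially quantified conjunction of predicate atoms and inequalities, whose quantified variables occur in its predicate atoms. We omit universal quantifiers. A *TGD* has one disjunct, possibly $\bot$, and no inequalities.

*Queries* are safe Boolean unions of conjunctive queries with inequalities. We assume that all predicates of databases and queries occur in the set $\Sigma$ of dependencies, since repairs do not affect other predicates.

The *size* $\|\cdot\|$ of an expression is its number of symbol occurrences. We write $s=\|\Sigma\|$.

A *trigger* $t$ in a database $D$ is a dependency together with an assignment to $\bar x$ that makes its body true in $D$. We write $B(t)$ for the set of facts onto which the body is mapped. An *image* of $t$ is the set of facts onto which some $q_j$ is mapped by a satisfying extension of this assignment in $D$.

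A set $S\subseteq D$ is *consistent* if $S\models\Sigma$. Equivalently, every trigger $t$ with $B(t)\subseteq S$ has an image contained in $S$.

### 3.2 Subclasses of dependencies

A dependency is *linear* if its body has one predicate atom. It is *full* if it has no existential variables; as in [9], a full dependency may be disjunctive.

The *dependency graph* has an edge from $\tau$ to $\tau'$ when a predicate of the head of $\tau$ occurs in the body of $\tau'$. The set $\Sigma$ is *acyclic* if this graph is. We then list it as $\tau_1,\dots,\tau_d$, so that a head predicate of $\tau_i$ occurs in the body of $\tau_j$ only if $j>i$. We call a dependency *critical* if a nonempty path leads from it to a non-linear dependency.

**Definition 1.** Let $b\geq1$. The set $\Sigma$ is *$b$-FDET for $D$* if every trigger in $D$ has at most $b$ images. It is *weakly $b$-FDET for $D$* if this holds for the triggers of critical dependencies.

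FDET is 1-FDET. For every database, a linear set is weakly 1-FDET and a full set is $s$-FDET. We prove upper bounds under the weak condition and lower bounds under the strong one.

## 4 Repairs and decision problems

A *repair* of $D$ is a maximal consistent subset of $D$, and $\mathsf{intRep}(D)$ is the intersection of all repairs. A set $P\subseteq D$ is *weakly consistent* if it is contained in a consistent subset of $D$, or equivalently in a repair.

*Repair checking* asks whether a given subset is a repair. *Instance checking* asks whether a given fact is in $\mathsf{intRep}(D)$; it is a special case of both entailment problems. Complexity always means data complexity, and a bound on the number of images is a promise on the input.

**Definition 2.** A *rewriting* of $(\Sigma,Q)$ over a class of databases is a sentence $\varphi$ such that, for every $D$ in the class, $D\models\varphi$ iff $\mathsf{intRep}(D)\models Q$. A *$b$-rewriting* is a rewriting over the databases for which $\Sigma$ is $b$-FDET.

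Rewritings may use equality and finitely many constants. Quantifiers range over the constants of $D$ and $\varphi$. *Built-in relations*, such as an order, are relations on the constants that do not depend on the facts. They are allowed only where we say so.

## 5 Lower bounds

### 5.1 A bounded number of images

For $h\ge1$, let $\Sigma_h$ consist of the following dependencies, where $U$ is nullary:

$$
\begin{array}{lll}
(1)& U\rightarrow\exists x\,N(x)\\
(2)& N(x)\wedge A_0(x)\rightarrow\bot\\
(3)& A_i(x)\wedge A_i(y)\rightarrow\exists z\,T_i(x,y,z)&(0\le i\le h)\\
(4)& T_i(x,y,z)\rightarrow A_{i+1}(z)&(0\le i\le h)\\
(5)& A_{h+1}(x)\rightarrow\exists y\,C_1(x,y)\\
(6)& C_j(x,y)\rightarrow\exists z\,C_{j+1}(y,z)&(j=1,2)\\
(7)& C_3(x,y)\wedge C_3(x',y')\rightarrow E(y,y').
\end{array}
$$

This is an acyclic set of $2h+8$ TGDs. Each has one head atom and at most two body atoms, and all arities are at most three. Hence $\|\Sigma_h\|=O(h)$.

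Let $C_{\infty\omega}$ be FO extended with infinite conjunctions and disjunctions and with the counting quantifiers $\exists^{\ge n}$.

**Theorem 1.** *For all $h\ge1$ and $b\ge2$, every $b$-rewriting of $(\Sigma_h,U)$ in $C_{\infty\omega}$, and in particular in FO, without built-in relations uses at least $b^{2^h}$ distinct variables.*

We first describe the databases. Let $X_0$ be a set of $b$ constants. For $0\le i\le h$, let $X_{i+1}$ contain a fresh constant $\langle x,y\rangle$ for each pair $x,y\in X_i$. Put $g=|X_h|=b^{2^h}$ and $V=X_{h+1}$.

For each $v\in V$ and each bit string $w$ of length 1, 2 or 3, take a fresh constant $v_w$, and put $v_\varepsilon=v$. All these constants lie *over* $v$. Those with $|w|=3$ are *leaves*.

Given a binary relation $\mathcal E$ on the leaves, the database $D(\mathcal E)$ contains:

- $U$, and $N(x)$ for $x\in X_0$;
- $A_i(x)$ for $x\in X_i$ and $0\le i\le h+1$;
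- $T_i(x,y,\langle x,y\rangle)$ for $x,y\in X_i$ and $0\le i\le h$;
- $C_j(v_w,v_{wa})$ for $v\in V$, $1\le j\le3$, $|w|=j-1$ and $a\in\{0,1\}$;
- $E(y,y')$ for $(y,y')\in\mathcal E$.

The trigger of (1) has $b$ images, the triggers of (5) and (6) have two, and all others have at most one. So $\Sigma_h$ is $b$-FDET for $D(\mathcal E)$.

A *selection* is a set $Z$ consisting of one leaf over each $v\in V$, such that $Z\times Z\subseteq\mathcal E$.

**Lemma 1.** *$U\notin\mathsf{intRep}(D(\mathcal E))$ iff there is a selection.*

*Proof.* Let $R$ be a repair without $U$. Then $R$ contains no $N$-fact, since otherwise $U$ could be added. The predicate $N$ occurs in no body except that of (2), so maximality gives $A_0(x)\in R$ for all $x\in X_0$. By (3) and (4), $R$ contains all $A_i$-facts, for every $i$. By (5) and (6), for each $v\in V$ it contains a $C_3$-fact ending in a leaf over $v$. Choose one such leaf for each $v$. By (7), these leaves form a selection.

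Conversely, given a selection, take all $A_i$-, $T_i$- and $E$-facts, together with the $C_j$-facts on the paths to the selected leaves. This set is consistent. A repair containing it has no $N$-fact by (2), and so omits $U$ by (1). ∎

We also need the *bijective $k$-pebble game* on two structures. In each round, Spoiler lifts one of $k$ pairs of pebbles, Duplicator names a bijection between the structures, and Spoiler places the pair on an element and its image. Duplicator wins if the pebbles always define a partial isomorphism. Hella [7] proved that, if she has a winning strategy, the structures agree on all $C_{\infty\omega}$ sentences with at most $k$ variables.

*Proof of Theorem 1.* Fix a candidate rewriting, and choose the constants above so that it mentions none of them. Its own constants are then isolated elements, fixed by every map below.

*Two databases with different answers.* Identify $X_h$ with $\mathbb Z_g$, and view $V$ as the $g\times g$ toroidal grid. Since $g\ge4$, this is a simple 4-regular graph. Number the edges at each vertex $v$ as $e_1(v),\dots,e_4(v)$, with $e_4(v)$ in the row of $v$.

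Let $c:V\to\mathbb Z_2$. A leaf $v_w$ assigns values to the edges at $v$: it gives $w_j$ to $e_j(v)$ for $j\le3$, and
$$c(v)+w_1+w_2+w_3 \pmod 2$$
to $e_4(v)$. Let $\mathcal E_c$ contain all pairs of leaves, except those that lie over adjacent vertices and disagree on their common edge. Write $D_{\mathbf 0}$ for $D(\mathcal E_c)$ when $c$ is identically zero, and $D_v$ when $c$ is the indicator function $1_v$ of a vertex $v$.

In $D_{\mathbf 0}$, the leaves $v_{000}$ form a selection. No $D_v$ has a selection. Indeed, the values assigned by a selection would sum to $\sum_u1_v(u)=1$ modulo 2, while every edge would receive the same value twice. By Lemma 1, a $b$-rewriting must distinguish $D_{\mathbf 0}$ from every $D_v$.

*Two observations.*

(i) $D_{\mathbf 0}$ and $D_v$ have the same constants. They differ only in $E$-facts that join a leaf over $v$ and a leaf over a neighbour of $v$.

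(ii) Let $\pi$ be a simple path from $v$ to $v'$. Let $\rho_\pi$ flip the $j$-th bit of $w$ in $u_w$ whenever $j\le|w|$ and $e_j(u)$ lies on $\pi$, and let it fix all other constants. Then $\rho_\pi$ is an isomorphism from $D_v$ to $D_{v'}$.

Observation (i) follows from the definition. For (ii), the map preserves prefixes of bit strings, so only the $E$-facts need checking. The number of edges of $\pi$ at $u$ is congruent to $1_v(u)+1_{v'}(u)$ modulo 2. Hence the value given to $e_4(u)$ also changes exactly when $e_4(u)$ lies on $\pi$. Every edge therefore has its value flipped at both ends or at neither, which preserves agreement and disagreement.

Note that $\rho_\pi$ fixes all constants over $u$ if $u$ is not on $\pi$, or if $e_4(u)$ is the only edge of $\pi$ at $u$.

*The strategy.* Fix $o\in V$, and play with $g-1$ pairs of pebbles on $D_{\mathbf 0}$ and $D_o$. Call a vertex *occupied* if a constant over it is pebbled in $D_{\mathbf 0}$. The *cross* of a vertex is the union of its row and its column.

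Before each round, Duplicator holds a vertex $v$ and an isomorphism $\lambda:D_v\to D_o$ such that:

- every pair of pebbles on the board lies on some $(a,\lambda(a))$;
- the cross of $v$ has no occupied vertex.

Initially $v=o$ and $\lambda$ is the identity.

She plays $\lambda$. After Spoiler's move, at most one vertex in the cross of $v$ is occupied. By (i), the pebbled constants induce the same facts in $D_{\mathbf 0}$ and in $D_v$. So the pebbles define a partial isomorphism.

It remains to restore the invariant. At most $g-1$ vertices are occupied, so some row and some column contain none. Let $v'$ be their intersection, and choose a path $\pi$ from $v$ to $v'$ as follows.

- Suppose the row of $v$ has no occupied vertex except possibly $v$. Follow this row in the direction of $e_4(v)$ until the column of $v'$ is reached, and then follow that column to $v'$.
- Otherwise, the column of $v$ has no occupied vertex. Follow it to the row of $v'$, and then follow that row to $v'$.

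The only occupied vertex that can lie on $\pi$ is $v$, and in that case the only edge of $\pi$ at $v$ is $e_4(v)$. Thus $\rho_\pi$ fixes every constant pebbled in $D_{\mathbf 0}$, and $v'$ and $\lambda\circ\rho_\pi^{-1}$ satisfy the invariant.

Duplicator wins, so the rewriting has at least $g$ variables. ∎

Over finite structures, a stratified Datalog program or a sentence of fixed-point logic with counting of size $\ell$ is equivalent to a $C_{\infty\omega}$ sentence with $O(\ell)$ variables (see [11]). Auxiliary views, recursion and counting therefore do not help.

**Corollary 1.** *For $b\geq2$, every $b$-rewriting of $(\Sigma_h,U)$ in stratified Datalog or in fixed-point logic with counting, without built-in relations on the constants, has size $\Omega(b^{2^h})$.*

With built-in relations, a doubly exponential bound holds under a complexity assumption.

**Proposition 1.** *If the pairs $(\Sigma_h,U)$ have FO 2-rewritings with built-in relations of size $2^{o(2^h)}$, then every problem in NP has circuits of size $2^{n^{o(1)}}$.*

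*Proof.* Take $b=2$. Given a graph on $n>16$ vertices, choose the least $h$ with $|V|\ge n$, and identify the vertices with elements of $V$. Then $2^{2^h}<n$ and $|V|<n^2$. Let $\mathcal E$ omit exactly the pairs $(v_w,v'_w)$ such that $vv'$ is an edge. A selection exists iff the graph is 8-colourable.

The rewriting has size $\ell=n^{o(1)}$. Unfolding its quantifiers gives a circuit of size $n^{O(\ell)}$. By Lemma 1, the negation of this circuit decides 8-colourability, which is NP-complete. ∎

### 5.2 Unboundedly many images, and full dependencies

Circuits receive a database on a given set of constants as one bit per possible fact. Rossman [12] proved that, for each fixed $k\geq4$, constant-depth circuits of size $O(n^{k/4})$ cannot decide whether an $n$-vertex graph has a $k$-clique.

Let $\Gamma$ consist of the two TGDs
$$N(x)\wedge K(x,y)\rightarrow\bot,\qquad K(x,y)\wedge K(x',y')\rightarrow E(y,y').$$
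Let $I$ be a set of $k$ constants and $H$ a simple graph on $\{1,\dots,n\}$. For $i\in I$ and $1\le a\le n$, take a fresh constant $i_a$. The database $D_{I,H}$ contains all facts $N(i)$ and $K(i,i_a)$. It also contains $E(i_a,j_{a'})$ whenever $i=j$ or $aa'$ is an edge of $H$. Two properties follow directly.

- **(K1)** If a consistent subset contains a fact $K(i,\cdot)$ for each $i\in I$, then $H$ has a $k$-clique.
- **(K2)** If $H$ has a $k$-clique $\{a(i):i\in I\}$, then the facts $K(i,i_{a(i)})$ and all $E$-facts form a consistent set. No consistent superset of it in $D_{I,H}$ contains an $N$-fact.

Each input bit of $D_{I,H}$ is either constant or an edge bit of $H$.

**Theorem 2.** *Let $\Sigma=\Gamma\cup\{U\rightarrow\exists x\,N(x)\}$, and let $b:\mathbb N\to\mathbb N$ be non-decreasing and unbounded. Instance checking for $U$ is not in non-uniform $\mathrm{AC}^0$, even under the promise that $\Sigma$ is $b(m)$-FDET for the input database, where $m$ is its number of constants.*

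*Proof.* Let $D=D_{I,H}\cup\{U\}$. By maximality, a repair without $U$ contains no $N$-fact, and hence contains a fact $K(i,\cdot)$ for every $i$. With (K1) and (K2), this shows that $U\notin\mathsf{intRep}(D)$ iff $H$ has a $k$-clique.

Suppose that constant-depth circuits of size $O(m^c)$ solve the promise problem, and fix $k\ge\max(4,4c)$. The set $\Sigma$ is $k$-FDET for $D$, and $D$ has $m=k+kn$ constants. So the promise holds for all large $n$. We obtain constant-depth circuits of size $O(n^c)$ for $k$-clique, contradicting Rossman's theorem. ∎

By the same reduction, a polynomial-time algorithm would decide $k$-clique with an exponent independent of $k$. The Exponential Time Hypothesis excludes this [5].

**Theorem 3.** *For every $h\ge2$ there are an acyclic set of full dependencies, of size $O(h)$, and a fact for which every FO 2-rewriting uses at least $2^{h-2}$ variables, even with built-in relations.*

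*Proof.* Write $N_h$ for $N$, and add to $\Gamma$ the dependencies
$$N_i(x)\wedge T_i(x,y,z)\rightarrow N_{i+1}(y)\vee N_{i+1}(z)\qquad(0\le i<h).$$
The resulting set is 2-FDET for every database. Take $I=\{0,1\}^h$. Extend $D_{I,H}$ with $N_i(w)$ and $T_i(w,w0,w1)$ for each bit string $w$ of length $i<h$. The query is $N_0(\varepsilon)$.

By maximality, a repair that omits $N_i(w)$, with $i<h$, omits both $N_{i+1}(w0)$ and $N_{i+1}(w1)$. So a repair without $N_0(\varepsilon)$ has no $N$-fact. By maximality and (K1), $H$ then has a $2^h$-clique.

Conversely, the set in (K2) remains consistent when all $T_i$-facts are added. By downward induction on $i$, a repair containing it has no $N_i$-fact.

An FO sentence with $r$ variables unfolds into constant-depth circuits of size $O(n^r)$. Rossman's theorem gives $r\ge2^h/4$. ∎

### 5.3 The other decision problems

**Theorem 4.** *The following hold for 2-FDET dependencies.*

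*(a) Weak consistency is NP-hard, even for acyclic full dependencies.*

*(b) Weak consistency, repair checking and instance checking are PTIME-hard for linear dependencies.*

*(c) In general, repair checking is coNP-hard and instance checking is $\Pi_2^p$-hard.*

*Proof.* For (a), we use the reduction from 3-SAT in [9], with a disjunction in place of its existential quantifier:
$$\mathit{Var}(x)\rightarrow \mathit{Val}(x,0)\vee \mathit{Val}(x,1),\qquad C(x_1,y_1,x_2,y_2,x_3,y_3)\wedge\bigwedge_{j=1}^3\mathit{Val}(x_j,y_j)\rightarrow\bot .$$
The database contains $\mathit{Var}(a)$, $\mathit{Val}(a,0)$ and $\mathit{Val}(a,1)$ for each variable $a$. For each clause, a $C$-fact records its falsifying assignment. The set of all $\mathit{Var}$- and $C$-facts is weakly consistent iff the formula is satisfiable.

Without the 2-FDET condition, (b) and (c) are known [9, Table 1]. We reduce any fixed $\Sigma$ to a 2-FDET set. Let $k$ be the largest number of predicate atoms in a body of $\Sigma$, and let $\Sigma'$ consist of
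$$\mathit{In}(x_1)\wedge\dots\wedge \mathit{In}(x_k)\rightarrow\exists z\,(\mathit{Out}(x_1,\dots,x_k,z)\wedge G(z)),$$
$$G(z)\rightarrow \mathit{In}(z)\vee \mathit{One}(z)\vee\exists x\,(\mathit{Or}(z,x)\wedge G(x))\vee\exists x,y\,(\mathit{And}(z,x,y)\wedge G(x)\wedge G(y)).$$
If $\Sigma$ is linear, so is $\Sigma'$.

Regard the facts of $D$ as Boolean variables, and subsets of $D$ as truth assignments. For $\bar\alpha\in D^k$, put
$$\varphi_{\bar\alpha}=\bigwedge_{t:\ B(t)\subseteq\{\alpha_1,\dots,\alpha_k\}}\ \ \bigvee_{M\text{ image of }t}\ \ \bigwedge_{\beta\in M}\beta .$$
A set $S\subseteq D$ is consistent iff it satisfies $\varphi_{\bar\alpha}$ for all $\bar\alpha\in S^k$.

Write these formulas as a circuit, using chains of binary gates and the constant gates 0 and 1. The input gates are the facts themselves. The *description* of the circuit consists of:

- $\mathit{Out}(\bar\alpha,z)$ for the output gate $z$ of each $\varphi_{\bar\alpha}$;
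- $\mathit{One}(1)$;
- $\mathit{Or}(z,x)$ for each input $x$ of an $\vee$-gate $z$;
- one fact $\mathit{And}(z,x,y)$ for each $\wedge$-gate $z$, listing its inputs.

Let $D'$ contain the description, $\mathit{In}(\alpha)$ for each $\alpha\in D$, and $G(z)$ for each gate $z$. Then $\Sigma'$ is 2-FDET for $D'$.

For $S\subseteq D$, let $\hat S$ contain the description, $\mathit{In}(\alpha)$ for $\alpha\in S$, and $G(z)$ for the gates true under $S$. Then $\hat S\models\Sigma'$ iff $S\models\Sigma$. As the circuit is monotone, $S_1\subseteq S_2$ iff $\hat S_1\subseteq\hat S_2$.

Now let $S'\subseteq D'$ satisfy $\Sigma'$, and put $S=\{\alpha:\mathit{In}(\alpha)\in S'\}$. By induction on the circuit, every gate $z$ with $G(z)\in S'$ is true under $S$. Hence $S'\subseteq\hat S$, and $S\models\Sigma$ by the first dependency.

The repairs of $D'$ are therefore exactly the sets $\hat R$ with $R$ a repair of $D$. The maps $P\mapsto\{\mathit{In}(\alpha):\alpha\in P\}$, $S\mapsto\hat S$ and $\alpha\mapsto\mathit{In}(\alpha)$ give the three reductions. They are computable in logarithmic space, since each gate computes a formula of depth at most three with unbounded fan-in. ∎

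## 6 Checking weak consistency

By Theorem 4(a), weak consistency of arbitrary sets is hard once two images are allowed. We will only need it for sets of bounded size.

To quantify over such sets, choose distinct constants $c_p$ for the predicates $p$, including $\bot$. Code $p(a_1,\dots,a_r)$ by the tuple $(c_p,a_1,\dots,a_r,c_p,\dots,c_p)$ of length $s+1$. A list of $n$ tuples denotes the set of facts of $D$ whose codes occur in it. Every subset of $D$ with at most $n$ facts is denoted by such a list, padded with the code of $\bot$.

For a tuple $u$ and a list $P$ of length $n$, the statements "$u\in D$" and "$u\in P$" have FO formulas of size polynomial in $s$ and $n$. So does "$P$ is consistent": replace each predicate atom of $\Sigma$ by the statement that its code belongs to $P$.

**Lemma 2.** *Let $\Sigma$ be acyclic and $n\ge2$. Every weakly consistent set $P$ with $|P|\le n$ lies in a consistent subset of $D$ with at most $n^{2^s}$ facts. If $\Sigma$ is full, $s\,(s(n+1))^s$ facts suffice.*

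*Proof.* Let $R$ be a repair containing $P$, and put $S_0=P$. Obtain $S_i$ from $S_{i-1}$ by adding, for each trigger $t$ of $\tau_i$ with $B(t)\subseteq S_{i-1}$, one image contained in $R$. Steps $i,\dots,d$ add no fact whose predicate occurs in the body of $\tau_i$. Hence $S_d$ is consistent.

Let $\tau_i$ have $k_i$ predicate atoms in its body and $l_i$ in its head. If $|S_{i-1}|\le x$ and $x\ge2$, then
$$|S_i|\le x+l_ix^{k_i}\le x^{k_i+l_i}.$$
Since $\prod_i(k_i+l_i)\le2^s$, the first bound follows. If $\Sigma$ is full, $S_d$ uses only constants of $P$ and $\Sigma$, of which there are at most $s(n+1)$. ∎

For every acyclic $\Sigma$, weak consistency of a list $P$ of length $n$ is thus expressed by
$$W_n(P)\;=\;\exists S\,(P\subseteq S\wedge S\text{ is consistent}),\tag{8}$$
where the length of the list $S$ is given by Lemma 2.

A much shorter formula exists when $\Sigma$ is also weakly 1-FDET for $D$. It combines the two procedures of [9], deletion for linear dependencies and forward closure.

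*Deletion.* Put $L_{d+1}=D$, and process $i=d,\dots,1$. If $\tau_i$ is not linear, let $L_i=L_{i+1}$. Otherwise, obtain $L_i$ from $L_{i+1}$ by deleting $B(t)$ for each trigger $t$ of $\tau_i$ that has no image inside $L_{i+1}$. Put $L=L_1$.

By induction, every consistent subset of $D$ lies in $L$. Moreover, $L$ satisfies every linear $\tau_i$, because steps $i,\dots,1$ delete no fact with a head predicate of $\tau_i$.

*Closure.* Put $F_0=P$, and process $i=1,\dots,d$. If $\tau_i$ is not critical, let $F_i=F_{i-1}$. Otherwise, add to $F_{i-1}$ the image, if there is one, of each trigger $t$ of $\tau_i$ with $B(t)\subseteq F_{i-1}$. Put $F=F_d$.

Since these images are unique, every consistent subset of $D$ containing $P$ contains $F$. If a trigger $t$ of a critical $\tau_i$ has $B(t)\subseteq F$, then $B(t)\subseteq F_{i-1}$ by acyclicity. So its image, if any, lies in $F$.

**Lemma 3.** *Let $\Sigma$ be acyclic and weakly 1-FDET for $D$. Then $P\subseteq D$ is weakly consistent iff every trigger $t$ with $B(t)\subseteq F$ has an image inside $L$.*

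*Proof.* If $P\subseteq S\subseteq D$ and $S$ is consistent, then $F\subseteq S\subseteq L$, and the condition follows.

Conversely, assume the condition. Call a predicate *free* if it occurs in no body of a critical or non-linear dependency. All head predicates of a non-critical dependency are free. Let $S$ consist of $F$ and all facts of $L$ with a free predicate. We show that $S$ is consistent.

Let $t$ be a trigger of $\tau$ with $B(t)\subseteq S$. If $B(t)\subseteq F$, then $t$ has an image inside $L$ by assumption. Otherwise, $B(t)$ contains a fact of $L$ with a free predicate. Then $\tau$ is linear and non-critical, and $B(t)\subseteq L$, so again $t$ has an image inside $L$.

If $\tau$ is not critical, this image has only free predicates, and so lies in $S$. If $\tau$ is critical, then $B(t)\subseteq F$, and the image lies in $F$. ∎

**Lemma 4.** *Given an acyclic $\Sigma$ and $n$, one can construct, in time polynomial in $s$ and $n$, an FO formula $W_n(P)$ that expresses weak consistency of lists of length $n$ whenever $\Sigma$ is weakly 1-FDET for the database.*

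*Proof.* Each deletion or closure step turns a set $X$ into a set of the form
$$X'=\{\alpha:\ \theta(\alpha,Y)\text{ for some }Y\subseteq X\text{ with }|Y|\le s\},$$
where $\theta$ is an FO formula over $D$, of size polynomial in $s$, that does not mention $X$.

- For deletion by a linear $\tau_i$, it says that $\alpha\in Y$ and that every trigger $t$ of $\tau_i$ with $B(t)=\{\alpha\}$ has an image inside $Y$. There is at most one such trigger, so $s$ facts suffice.
- For closure under a critical $\tau_i$, it says that $\alpha\in Y$, or that $\alpha$ belongs to an image of a trigger $t$ of $\tau_i$ with $B(t)\subseteq Y$.
- For the remaining steps, it says that $\alpha\in Y$.

If $\psi$ defines $X$, then $X'$ is defined by
$$\exists Y\,\big(\theta(u,Y)\wedge\forall v\,(v\in Y\rightarrow\psi(v))\big).$$
This formula contains a single copy of $\psi$, so each step adds polynomially many symbols. Thus $L$ and $F$ have definitions of polynomial size.

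In the conjunction of $\Sigma$, replace each predicate atom of a body by its membership in $F$, and each predicate atom of a head by its membership in $L$. By Lemma 3, the result is the required formula. ∎

## 7 Query entailment

The next lemma shows that, when images are few, the absence of a fact from a repair has a small explanation. For FDET dependencies, [9] obtains one with exponentially many facts by tracing derivations backwards. We instead use the maximality of the repair at every step, which gives at most $s$ facts in that case.

**Lemma 5.** *Let $\Sigma$ be acyclic and weakly $b$-FDET for $D$, and let $\alpha\in D$. Then $\alpha\notin\mathsf{intRep}(D)$ iff there is a weakly consistent set $P$ with $|P|\le sb^s$ such that $P\cup\{\alpha\}$ is not weakly consistent.*

*Proof.* If such a $P$ exists, any repair containing it omits $\alpha$.

Conversely, let $R$ be a repair without $\alpha$. For each $\beta\in D\setminus R$, the set $R\cup\{\beta\}$ is inconsistent. Fix a trigger $t_\beta$ that it violates, and let $\tau_{i(\beta)}$ be the dependency of this trigger. Since $R$ is consistent, $\beta\in B(t_\beta)$.

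For each image $M$ of $t_\beta$, choose a fact $\beta_M\in M\setminus R$. Its predicate occurs in the head of $\tau_{i(\beta)}$ and in the body of $\tau_{i(\beta_M)}$, so $i(\beta_M)>i(\beta)$. By downward induction on $i(\beta)$, we can therefore define
$$P_\beta=(B(t_\beta)\setminus\{\beta\})\ \cup\bigcup_{M\text{ image of }t_\beta}P_{\beta_M}.$$
Each $P_\beta$ lies in $R$, and is thus weakly consistent.

By the same induction, $P_\beta\cup\{\beta\}$ is not weakly consistent. A consistent subset of $D$ containing it would contain $B(t_\beta)$, and hence some image $M$ of $t_\beta$. It would then contain $P_{\beta_M}\cup\{\beta_M\}$, contrary to the induction hypothesis.

It remains to bound the size. Let $k_i$ be the number of predicate atoms in the body of $\tau_i$. Put $f_{d+1}=0$ and $f_i=k_i+bf_{i+1}$, so that $f_1\ge\dots\ge f_{d+1}$. There are two cases.

- If $\tau_{i(\beta)}$ is critical, the union has at most $b$ terms.
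- Otherwise, every dependency used in building the sets $P_{\beta_M}$ is linear, so these sets are empty.

In both cases, induction gives $|P_\beta|\le f_{i(\beta)}$. Hence $|P_\alpha|\le f_1=\sum_ik_ib^{i-1}\le sb^s$. ∎

**Example 1.** Let $\Sigma$ consist of a key on the first attribute of $\mathit{Cust}$ and the dependencies
$$\mathit{Order}(x)\rightarrow\exists y\,\mathit{Cust}(x,y),\qquad \mathit{Cust}(x,y)\wedge \mathit{Closed}(y)\rightarrow\bot.$$
Let $D=\{\mathit{Order}(c),\mathit{Cust}(c,1),\mathit{Cust}(c,2),\mathit{Closed}(1),\mathit{Closed}(2)\}$. Then $\Sigma$ is 2-FDET for $D$, but not FDET. For $\alpha=\mathit{Order}(c)$, the proof yields $P_\alpha=\{\mathit{Closed}(1),\mathit{Closed}(2)\}$, with one fact excluding each image.

**Theorem 5.** *Let $\Sigma$ be an acyclic set of dependencies of size $s$, and let $Q$ be a query. Then $(\Sigma,Q)$ has the following FO rewritings.*

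*(a) Over the databases for which $\Sigma$ is weakly 1-FDET, one of size $\|Q\|\cdot s^{O(1)}$, computable in polynomial time.*

*(b) Over all databases, if $\Sigma$ is full, one of size $\|Q\|\cdot2^{O(s^2\log s)}$.*

*(c) Over the databases for which $\Sigma$ is weakly $b$-FDET, where $b\ge2$, one of size $\|Q\|\cdot b^{2^{O(s)}}$.*

*Proof.* Put $m=sb^s$, taking $b=1$ in (a) and $b=s$ in (b). Let $P$ range over lists of length $m$. By Lemma 5, the formula
$$\mathit{Int}(u)\;=\;u\in D\ \wedge\ \forall P\,\big(W_m(P)\rightarrow W_{m+1}(P,u)\big)$$
defines the codes of the facts in $\mathsf{intRep}(D)$. Replace each predicate atom of $Q$ by $\mathit{Int}$ applied to its code. Since $Q$ is domain independent, the result is a rewriting.

In (a), we have $m=s$ and use the formulas of Lemma 4. In (b) and (c), we use (8), whose size is polynomial in $s$ and in the length of $S$. In (b), this length is at most $s(s(m+2))^s=2^{O(s^2\log s)}$. In (c), it is at most $(m+1)^{2^s}\le b^{2s2^s}$. ∎

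The proof applies unchanged to every domain-independent FO query. Combining Theorems 1, 2 and 5 gives the exact range of the relaxation and its cost.

**Corollary 2.**

*(a) Let $b\ge1$ be a non-decreasing function of the number of constants in the database. IntRep-entailment under the $b$-FDET promise is in $\mathrm{AC}^0$ for all acyclic sets of dependencies and all queries iff $b$ is bounded.*

*(b) For acyclic sets of size at most $s$ and queries consisting of one fact, the worst-case size of a smallest FO $b$-rewriting without built-in relations is $s^{O(1)}$ for $b=1$, and $b^{2^{\Theta(s)}}$ for every integer $b\ge2$.*

The remaining entries of Table 1 follow from Theorem 4 and from the bounds of [9], since $b$-FDET lies between FDET and the unrestricted case.

## 8 Conclusions

For IntRep-entailment under acyclic dependencies, forward determinism is more than FO rewritability requires. Every constant bound on the number of images suffices, and no growing bound does. What forward determinism provides is succinctness: a second image raises the worst-case size of a rewriting from polynomial to doubly exponential.

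Two quantitative questions remain open. For acyclic full dependencies, our bounds are $2^{\Omega(s)}$ and $2^{O(s^2\log s)}$. For FO rewritings with built-in relations, our unconditional lower bound is singly exponential, and the doubly exponential one assumes that NP does not have circuits of size $2^{n^{o(1)}}$.
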